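# Cost-independent saturation and exact percolation thresholds in resource allocation with exponential surpluses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Resource allocation on networks is studied for even, strictly convex and superlinear transportation costs, with independent node capacities of positive mean. We ask which features of the optimum are exactly independent of the cost. When the positive capacities are exponentially distributed, the law of the number of saturated nodes is the same for all costs and all connected networks of a given size. Under mild regularity assumptions, and allowing link-dependent costs, this property characterizes the exponential distribution. For such capacities, with an exponential moment for the deficits, we solve the percolation problem of the saturated nodes on random graphs with bounded connectivities of at least 3 and a common link cost. The cluster-size distribution, the size of the giant cluster and the threshold are all independent of the cost. For exponential capabilities, equal demands and connectivity 3, the transition occurs when a fraction $(9-\sqrt{33})/8$ of the nodes is saturated. For Gaussian capacities of unit variance we obtain cost-independent bounds. At connectivity 3 they show that the saturated nodes percolate whenever the mean capacity is at most 0.6.

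## I. Introduction

Optimization problems with real variables on sparse graphs are seldom solvable in closed form, because their cavity messages are functions. A representative example is the resource allocation problem of Wong and Saad [1,2], in which nodes with a surplus supply nodes with a deficit at minimal transportation cost. This model and its extensions [3] have been analyzed mainly by population dynamics and in the limit of high connectivity.

Two numerical observations in Ref. [1], both for Gaussian capacities, motivate the present work. First, a cubic term in the cost changes the currents and the chemical potentials, but leaves the fractions of saturated nodes, unsaturated nodes and idle links almost unchanged. No explanation was given. Second, the relaxation rate at connectivity 3 has a cusp at mean capacity about 0.45. It was tentatively attributed to percolation, since nearly half of the nodes are saturated there.

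For the quadratic cost the model is the divisible sandpile of probability theory [4,5], and the saturated nodes are the toppled sites. Percolation of toppled sites was raised in Ref. [6]. Bou-Rabee and Panagiotis [7] recently proved that the divisible sandpile on $\mathbb Z^d$, $d\ge2$, has a nontrivial percolation transition. Their argument does not locate the threshold, and we know of no exact nontrivial threshold for this model.

Exact results exist for related problems. In one dimension, Vysotsky [8] computed the probability that an integrated exponential random walk stays above a parabola. Marckert and Varin [9] showed that the occupied intervals of a large class of dispersion processes on the circle have a law independent of the dispersion rule. For one-way parking on critical random trees, Curien and Hénard [10] found a phase boundary involving only means and variances. The lack of memory of the exponential law is also a familiar tool in random assignment [11].

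In this paper we ask whether the insensitivity seen in Ref. [1] is ever exact, and how far it extends. We find that it is exact when the surpluses are exponentially distributed, with the deficits left arbitrary. It then extends to the sizes of all saturated clusters. This yields an explicit criterion of the Molloy–Reed type [12] for a giant cluster, although the states of different nodes are correlated at all distances.

The cavity recursion is never solved. Instead, conservation of resources fixes the one average of the messages that is needed. The cluster weights are then summed by comparing ensembles with tilted capacities and connectivities.

Section II defines the model and Section III constructs the chemical potentials. Finite networks are treated in Section IV and large random networks in Section V. The percolation problem is solved in Section VI, and Section VII returns to Gaussian capacities. Three technical steps are given in the appendices.

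## II. The Model

Each node $i$ of a connected network of $N$ nodes has a capacity $\Lambda_i$. The current from $j$ to its neighbor $i$ is $y_{ij}=-y_{ji}$. The task is to minimize

$$E=\sum_{(ij)}\phi_{ij}(y_{ij})\quad\text{subject to}\quad r_i\equiv\Lambda_i+\sum_{j\sim i}y_{ij}\ge0 . \tag{1}$$

All costs are assumed *admissible*: finite, even, strictly convex, and such that $\phi(y)/|y|\to\infty$. This includes the quadratic, anharmonic and frictional costs of Ref. [1].

The optimum exists and is unique when $\sum_i\Lambda_i>0$. Otherwise we put $r_i=0$ for all $i$. A node is *saturated* if $r_i=0$, and a link is *idle* if $y_{ij}=0$. A *cluster* is a connected component of the set of saturated nodes.

The capacities are independent with distribution $\rho$. We write $Q(x)=P(\Lambda>x)$ and $\Lambda_-=\max(-\Lambda,0)$. Throughout we assume that $\rho$ has no atom in $[0,\infty)$, that $q\equiv Q(0)<1$, and that the mean $m\equiv\langle\Lambda\rangle$ is finite and positive.

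We say that the *surplus is exponential* if

$$Q(x)=q\,e^{-x}\qquad(x\ge0). \tag{2}$$

The mean surplus is set to 1 by the choice of unit, which only replaces one admissible cost by another. The distribution of the deficits is not restricted by Eq. (2). In the language of Ref. [1], the class includes an exponential computational capability minus an independent nonnegative demand of smaller mean.

Under Eq. (2) it is convenient to attach an integer $\eta$ to each node. We put $\eta=0$ if $\Lambda>0$, and $\eta=1+\mathrm{Poisson}(|\Lambda|)$ if $\Lambda<0$. Define

$$U(z)=\langle z^\eta\rangle=\sum_kU_kz^k,\qquad Y(z)=U(z)-zU'(z)=q-\sum_{k\ge2}(k-1)U_kz^k . \tag{3}$$

Then $U_0=q$, $\langle\eta\rangle=1-m$ and $Y(1)=m$. The second factorial moment is

$$F\equiv U''(1)=\langle2\Lambda_-+\Lambda_-^2\rangle=\mathrm{Var}\,\Lambda-m(2-m). \tag{4}$$

A *sparse random network* is a uniformly random simple graph with prescribed connectivities in $\{3,\dots,c_{\max}\}$, whose empirical distribution tends to $p(c)$ as $N\to\infty$. All its links have the same cost $\phi$. We write $g(x)=\sum_cp(c)x^c$ and use three standard facts.

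1. The network converges locally in probability to the random tree $\mathbf T$ whose root $o$ has connectivity distribution $p(c)$, and whose other nodes have distribution $c\,p(c)/g'(1)$ [13].
2. The tree with its independent capacities obeys the mass-transport principle. Events invariant under a change of root have probability 0 or 1 [14,15].
3. With probability tending to 1 the network is 2-connected [16], and every set $X$ of at most $N/2$ nodes has at least $\gamma_0|X|$ outside neighbors, for a constant $\gamma_0>0$ [17].

## III. Chemical Potentials and the Cavity Threshold

Let $f_{ij}(x)$ be the maximizer of $xy-\phi_{ij}(y)$. It is continuous, odd, nondecreasing and unbounded. It is strictly increasing if $\phi_{ij}$ is differentiable. We work with the prices $u_i=-\mu_i\ge0$, where $\mu_i$ is the chemical potential, and put

$$r_i[u]=\Lambda_i+\sum_{j\sim i}f_{ij}(u_i-u_j).$$

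This expression is nondecreasing in $u_i$ and nonincreasing in the other prices.

In this section the node set $V$ may be infinite, with finite connectivities. For $D\subseteq V$, call $u:V\to[0,\infty)$ *$D$-feasible* if $r_i[u]\ge0$ for all $i\in D$. If such functions exist, let $u^D$ be their pointwise infimum. The following lemma is a nonlinear form of the least action principle for sandpiles [4,5].

**Lemma 1.** The function $u^D$ exists for every finite $D\ne V$. Whenever it exists, the following hold.

(a) It is $D$-feasible and vanishes outside $D$, and $r_i[u^D]=0$ wherever $u_i^D>0$. It increases with $D$ and decreases with the capacities. If $D$ consists of mutually nonadjacent pieces, $u^D$ is the sum of their solutions.

(b) Let $D'\subset D$. If $u^{D'}$ is $D$-feasible, or if $u^D$ vanishes outside $D'$, then $u^D=u^{D'}$.

(c) For $i\in D$, define the threshold $\tau_i=\sum_{j\sim i}f_{ij}(u_j^{D\setminus i})\ge0$, which does not depend on $\Lambda_i$. Then $u_i^D>0$ exactly when $\Lambda_i<\tau_i$, and

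$$r_i[u^D]=\max(\Lambda_i-\tau_i,0). \tag{5}$$

Moreover, if $V$ is infinite and finite sets $D_n$ increase to $V$, then $u^{D_n}$ increases either to $u^V$ or to infinity at every node.

*Proof.* For existence, give the price $\delta_1+\dots+\delta_k$ to the nodes at distance $k$ from $V\setminus D$. Such a node receives $f(\delta_k)$ from at least one neighbor and loses at most $f(\delta_{k+1})$ to each other neighbor. Choosing the increments large enough, starting from the largest $k$, gives a feasible function.

(a) For any feasible $u$ and $i\in D$ we have $0\le\Lambda_i+\sum_jf_{ij}(u_i-u_j^D)$. Letting $u_i$ decrease to $u_i^D$ shows that $u^D$ is feasible. Lowering the price of a node can only help its neighbors. Hence $u_i^D=0$ unless $i\in D$ and $r_i=0$. The remaining claims follow from the definition.

(b) We always have $u^{D'}\le u^D$, which settles the first case. In the second case both functions vanish at each $i\in D\setminus D'$. Thus $r_i[u^{D'}]\ge r_i[u^D]\ge0$, and the first case applies.

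(c) Apply (b) with $D'=D\setminus i$, noting that $r_i[u^{D\setminus i}]=\Lambda_i-\tau_i$.

Finally, if $u_i^{D_n}$ stays bounded, feasibility at $i$ and the unboundedness of $f$ bound the neighboring prices. The limit is then finite everywhere. It is feasible, and it lies below every feasible function. ∎

On a finite network with $\sum_i\Lambda_i>0$, the Kuhn–Tucker multipliers of Eq. (1) give a $V$-feasible function. By (a), $u=u^V$ itself satisfies the Kuhn–Tucker conditions, so the optimal currents are $y_{ij}=f_{ij}(u_i-u_j)$. If the multipliers are not unique, we use this least choice.

Equation (5) with $D=V$ also agrees with our convention for $\sum_i\Lambda_i\le0$. Two consequences will be used repeatedly. Lowering capacities can only enlarge the saturated set. Also, since $P(\Lambda_i=\tau_i)=0$, the saturated set almost surely equals $\{u>0\}$ whenever $u$ exists.

We call a finite set $A\ne V$ *full* if $u^A>0$ on all of $A$. The current that $A$ draws from an outside node $j$ is $x_j=\sum_{i\sim j}f_{ij}(u_i^A)\ge0$. Fullness and the $x_j$ depend only on the capacities in $A$. For a full set, conservation gives

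$$\sum_{j\notin A}x_j=-\sum_{i\in A}\Lambda_i . \tag{6}$$

## IV. Finite Networks

**Theorem 1.** Let $M$ be the number of unsaturated nodes.

(a) Suppose that the surplus is exponential. On every finite connected network, and for all link costs $\phi_{ij}$, $M$ has the same distribution as

$$\max\Big(N-\sum_{i=1}^N\eta_i,\ 0\Big).$$

Given the set of unsaturated nodes, their resources are independent and exponential with mean 1.

(b) Conversely, let $\rho$ have a density that is continuous on $(0,\infty)$ and positive on $(-\infty,0)$. If $\langle M\rangle$ on the chain of three nodes is the same for all choices of the two link costs, then Eq. (2) holds in a suitable unit.

*Proof.* (a) By Lemma 1(b), the saturated set equals $A\neq V$ exactly when $A$ is full and $\Lambda_j>x_j$ for all $j\notin A$, up to a null event. In that case $r_j=\Lambda_j-x_j$. Conditioning on the capacities in $A$ and using Eq. (2) proves the second claim.

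It follows that $\sum_ir_i=\max(\sum_i\Lambda_i,0)$ is a mixture of Gamma distributions of shapes $k=0,\dots,N$, with weights $P(M=k)$. Shape 0 means the point mass at zero.

We compute the same mixture directly. Suppose that $n$ capacities are positive and that the total deficit is $x$. The total surplus is the $n$th arrival time of a unit Poisson process. Its excess over $x$ is therefore Gamma distributed with shape $\max(n-\mathrm{Poisson}(x),0)$. Here $n-\mathrm{Poisson}(x)$ is distributed as $N-\sum_i\eta_i$. Gamma distributions of different shapes are linearly independent, so the two sets of weights agree.

(b) Label the chain $1$–$0$–$2$. The event $M=0$ is $\sum_i\Lambda_i\le0$ and does not involve the costs. Otherwise, $M=1$ if only one capacity is positive and $M=3$ if all three are. If the only deficit is at an end node, that node draws exactly its deficit from node 0, and $M$ is again independent of the costs.

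There remains the case $\Lambda_0=-x<0$ with $\Lambda_1,\Lambda_2>0$. Fix $0<\gamma<1$ and a smooth function $\psi$ of compact support in $(0,\infty)$. For small $|\epsilon|$, the relations

$$f_{01}(x)=\gamma x+\epsilon\psi(x),\qquad f_{02}(x)=x-f_{01}(x)\qquad(x\ge0)$$

define admissible costs. For these costs $u_0^{\{0\}}=x$, so $M=2$ exactly when $\Lambda_1>f_{01}(x)$ and $\Lambda_2>f_{02}(x)$. By hypothesis,

$$\int_0^\infty dx\,\rho(-x)\,Q\big(f_{01}(x)\big)\,Q\big(x-f_{01}(x)\big)$$

does not depend on $\epsilon$. Differentiating at $\epsilon=0$, and using that $\gamma$ and $\psi$ are arbitrary, gives $\partial_y[Q(y)Q(x-y)]=0$ for all $0<y<x$. Hence $Q(y)Q(x-y)=qQ(x)$, and $Q$ is exponential. ∎

In particular, for exponential surplus the unsaturated fraction tends to $m$ along any sequence of connected networks of growing size.

## V. Saturated Nodes and Idle Links in the Bethe Approach

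The passage from a sparse random network to the tree is justified by the following statement, proved in Appendix A. It does not require Eq. (2).

**Lemma 2.** On $\mathbf T$, the function $u=u^V$ exists almost surely and $\langle r_o\rangle=m$. The sparse random network, with its saturated nodes marked, converges locally in probability to $\mathbf T$ with the set $\{u>0\}$ marked.

Removing the root leaves independent branches $\mathbf T_k$, each with a top node $k$. With the root held at zero price, branch $k$ draws the current $J_k=f(u_k^{\mathbf T_k})\ge0$. The threshold of the root is $\tau_o=\sum_kJ_k$.

The distribution of $J$ depends on the cost. For exponential surplus, however, we need only the average $b=\langle e^{-J}\rangle$. Indeed, Eq. (5) gives

$$P(r_o>x)=q\,g(b)\,e^{-x}.$$

The condition $\langle r_o\rangle=m$ therefore determines $b$ without reference to the cost:

$$q\,g(b)=m,\qquad\text{and we define}\qquad a\equiv\frac{q\,g'(b)}{g'(1)} . \tag{7}$$

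Consider a node reached along a link, with its descendant branches attached. If an additional current $x\ge0$ is drawn from it, its capacity covers the total demand with probability

$$P\Big(\Lambda>x+\sum_{\text{descendants }k}J_k\Big)=a\,e^{-x}. \tag{8}$$

**Theorem 2.** On a sparse random network with exponential surplus, and for every cost, the following limits hold in probability.

(a) The unsaturated fraction tends to $m$. Among nodes of connectivity $c$ with $p(c)>0$, it tends to $qb^c$.

(b) The fraction of links with both ends unsaturated tends to $a^2$.

(c) If $\phi$ is differentiable and $\rho$ has no atoms, the fraction of idle links also tends to $a^2$.

*Proof.* Part (a) follows from Eq. (5) and Lemma 2. By Lemma 1(b), both ends of a link are unsaturated exactly when each end covers the demand of its own descendants. These two events are independent, and Eq. (8) with $x=0$ gives (b). Appendix B shows that, under the conditions of (c), almost surely no other link is idle. ∎

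For fixed connectivity $c$, and under the conditions of (c), the three fractions found to be insensitive in Ref. [1] are thus

$$P(r=0)=1-m,\qquad P(\mu=0)=m,\qquad P(y=0)=q^{2/c}\,m^{2-2/c}. \tag{9}$$

The first two also hold for the frictional cost. The third need not, because friction can block a link whose ends have different prices.

## VI. Percolation of Saturated Nodes

Let $C$ be the cluster of the root of $\mathbf T$, taken to be empty if the root is unsaturated. Put $P_n=P(|C|=n)$ and $P_\infty=P(|C|=\infty)$. By Lemma 2, $P_n$ is the limiting fraction of nodes lying in clusters of size $n$. Define

$$K=\frac{g'(1)^2}{g''(1)-g'(1)},\qquad\kappa=\frac{g'(b)^2}{g(b)\,g''(b)},\qquad\Delta=mK-\kappa-\frac Fm . \tag{10}$$

**Theorem 3.** Consider a sparse random network with exponential surplus and with $\langle e^{\epsilon\Lambda_-}\rangle<\infty$ for some $\epsilon>0$. The following hold for every cost.

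(a) For small $t$, the cluster sizes have the generating function

$$\sum_{n\ge1}P_nt^n=t\,U'(\lambda)\,g(s), \tag{11}$$

where $(\lambda,s,\beta)$ is the unique analytic solution of

$$\lambda=t\,\frac{g'(\beta)}{g'(b)},\qquad U(\lambda)\frac{g'(s)}{g'(1)}=s\,\frac{g'(\beta)}{g'(b)},\qquad q\,g(\beta)=Y(\lambda)\,g(s) \tag{12}$$

that equals $(0,a,a)$ at $t=0$. Hence every $P_n$, and $P_\infty=1-m-\sum_{n\ge1}P_n$, is independent of the cost.

(b) $P_\infty>0$ if and only if $\Delta<0$.

(c) If $\Delta>0$, the mean cluster size is

$$\sum_{n\ge1}nP_n=(1-m)(1-K)+\big[F+Km(1-m)\big]\frac{K-\kappa}{\Delta}. \tag{13}$$

(d) In probability, the largest cluster has $(P_\infty+o(1))N$ nodes and the second largest has $o(N)$.

Parts (a)–(c) are derived below, and part (d) in Appendix C.

### A. The weight of a cluster

Fix a finite connected set $A\ni o$, together with the connectivities $c_i$ of its $n$ nodes. Its outer boundary $\partial A$ has $k=\sum_{i\in A}c_i-2(n-1)$ nodes.

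By Lemma 1(b), $C=A$ exactly when $A$ is full and $u^{V\setminus\partial A}$ is feasible on $\partial A$. The function $u^{V\setminus\partial A}$ is the sum of $u^A$ and the solutions of the branches beyond $\partial A$. Given the capacities in $A$, the boundary nodes therefore satisfy their constraints independently, with probabilities $ae^{-x_j}$.

By Eq. (6), the product of these probabilities does not depend on how the currents are shared. The probability of finding the cluster $A$ with the given connectivities is

$$P(A)=p(c_o)\prod_{i\in A\setminus o}\frac{c_i\,p(c_i)}{g'(1)}\;a^k\,W(A),\qquad W(A)=\big\langle e^{\sum_{i\in A}\Lambda_i};\,A\text{ full}\big\rangle. \tag{14}$$

The cost enters only through the weights $W(A)$, which we shall not evaluate.

### B. Tilted ensembles

Choose $\lambda_1>1$ such that $U$ is finite and $Y$ is positive on $[0,\lambda_1]$. For $0<\lambda<\lambda_1$ and $s>0$, keep the cost fixed and use the distributions

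$$\rho_\lambda(d\Lambda)=\frac{\lambda}{U(\lambda)}\,e^{(1-\lambda)\Lambda}\rho(d\Lambda),\qquad p_s(c)=\frac{p(c)\,s^c}{g(s)} .$$

The original ensemble is $(\lambda,s)=(1,1)$. Under $\rho_\lambda$, the variable $\lambda\Lambda$ obeys Eq. (2), and its $\eta$ has generating function $U(\lambda z)/U(\lambda)$. The tilted ensemble is thus of the same type, with

$$q\to\frac qU,\qquad m\to\frac YU,\qquad F\to\frac{\lambda^2U''}{U},\qquad b\to\frac\beta s,\qquad a\to\frac{q\,g'(\beta)}{U\,g'(s)} .$$

Here $U$, $U''$ and $Y$ are evaluated at $\lambda$. By Eq. (7), $\beta$ solves $q\,g(\beta)=Y(\lambda)g(s)$.

In the original unit, the tilted version of Eq. (14) contains

$$\big\langle e^{\lambda\sum_{i\in A}\Lambda_i};\,A\text{ full}\big\rangle_{\rho_\lambda}=(\lambda/U)^n\,W(A).$$

The same weights $W(A)$ therefore appear in every tilted ensemble. Collecting the remaining factors gives

$$P_{\lambda,s}(A)=\frac{\lambda}{U\,g(s)}\,t^{n-1}\alpha^k\,P(A),\qquad t=\frac{\lambda\,s\,g'(1)}{U\,g'(s)},\qquad\frac t\alpha=\frac{\lambda\,g'(b)}{g'(\beta)} . \tag{15}$$

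Let $\mathcal G(t,\alpha)=\sum_AP(A)\,t^n\alpha^k$, where the sum runs over finite clusters and their connectivities. In the tilted ensemble the root is saturated with probability $\lambda U'/U$. Summing Eq. (15) yields

$$\mathcal G(t,\alpha)=\mathcal R(\lambda,s)-\frac{t\,U\,g(s)}{\lambda}\,P_\infty(\lambda,s),\qquad\mathcal R\equiv t\,U'(\lambda)\,g(s). \tag{16}$$

This identity holds on both sides of the transition.

### C. The cluster-size distribution

We first show that $P_\infty(\lambda,s)=0$ for $\lambda<q/(e\,c_{\max})$ and all $s$, by a counting argument as in Ref. [6].

Let $B_R$ be the ball of radius $R$ about the root. The components of the root in $\{u^{B_R}>0\}$ are finite and increase to $C$. Each has nonpositive total capacity, by Eq. (6).

A given set of $n$ nodes has nonpositive total capacity with probability at most

$$\langle e^{-(1-\lambda)\Lambda}\rangle_{\rho_\lambda}^{\,n}=(\lambda/U)^n\le(\lambda/q)^n .$$

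At most $(e\,c_{\max})^n$ connected sets of size $n$ contain the root. By the Borel–Cantelli lemma, $C$ is finite almost surely.

Now set $\alpha=1$ in Eq. (15). Together with the equation for $\beta$, this gives Eq. (12). At $t=0$, the first equation of (12) fixes $\lambda=0$ and the third gives $\beta=s$. The second then reduces to the linear equation $s=a$. The solution is thus nondegenerate, and the implicit function theorem continues it analytically.

For small $t>0$, the corresponding $\lambda$ is small and positive, so Eq. (16) reduces to Eq. (11). This proves part (a).

### D. The threshold

**The Jacobian.** Consider the analytic map $\Pi(\lambda,s)=(\ln t,\ln\alpha)$. Differentiating Eq. (15) gives

$$d\ln t=m\,d\ln\lambda-\frac{\bar c}{K}\,d\ln s,\qquad d\ln\frac t\alpha=\Big(1+\frac{F}{m\kappa}\Big)d\ln\lambda-\frac{\bar c}{\kappa}\,d\ln s. \tag{17}$$

Here $m$, $F$, $K$, $\kappa$ and the mean connectivity $\bar c$ are those of the tilted ensemble. The determinant of this system is $-\bar c\,\Delta/(K\kappa)$.

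Regard $\mathcal G$ as a function of $(\ln t,\ln\alpha)$. It is a positive sum of exponentials. Hence it is convex, and it is analytic in the interior of the region where it is finite. By Eq. (16), that region contains the whole image of $\Pi$.

Where $\Delta\ne0$, the map $\Pi$ is open, so the image point is interior. It follows from Eq. (16) that *$P_\infty(\lambda,s)$ is analytic wherever $\Delta\neq0$.*

Suppose in addition that $P_\infty=0$ at such a point. The point is then a minimum of $P_\infty$, so the gradient of $P_\infty$ vanishes, and

$$\nabla\mathcal G\;D\Pi=\nabla\mathcal R. \tag{18}$$

Apply this at $(1,1)$, in the direction in which $\alpha$ is constant. Writing $L=d\ln\lambda/d\ln t$, Eq. (17) gives

$$L=\frac{K-\kappa}{\Delta},\qquad\bar c\,\frac{d\ln s}{d\ln t}=K(mL-1).$$

Therefore $\sum_nnP_n=(1-m)+FL+(1-m)K(mL-1)$, which is Eq. (13). We have shown that Eq. (13) holds in every ensemble of the present type with $\Delta\ne0$ and $P_\infty=0$.

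**The sign of $\Delta$.** From now on we put $s=1$, so that $K$ is constant and $g(\beta)=Y/q\le1$. We write $\Delta=(Y/U)(K-\Gamma)$. Equation (3) gives

$$\Gamma(\lambda)=\frac UY\Big[\frac1Y\sum_{k\ge3}(k-1)(k-2)U_k\lambda^k+\omega(\beta)\Big],\qquad\omega=\frac2g-2+\frac{g'^2}{g\,g''}.$$

On $(0,1]$, the function $\omega$ is positive and

$$\omega'=-\frac{2g'(1-g)}{g^2}-\frac{g'^3}{g^2g''}-\frac{g'^2g'''}{g\,g''^2}<0 .$$

As $\lambda$ grows, $Y$ and $\beta$ decrease, while $U'>0$. Hence $\Gamma'>0$. Furthermore, $\Gamma(0)=g'(1)^2/g''(1)<K$.

Thus $\Delta(\lambda,1)$ is positive for small $\lambda$ and has at most one zero $\lambda_c$. That zero is simple. We distinguish three cases according to the sign of $\Delta$ in the original ensemble.

**The case $\Delta>0$.** The function $P_\infty(\lambda,1)$ is analytic on $(0,1]$ and vanishes for small $\lambda$. It therefore vanishes at $\lambda=1$. This also proves part (c).

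**The case $\Delta<0$.** Here $\lambda_c<1$. Suppose that $P_\infty(1,1)=0$. The distribution $\rho_\lambda$ decreases stochastically with $\lambda$, so $P_\infty(\lambda,1)=0$ for all $\lambda\le1$. Equation (13) then holds in each tilted ensemble with $\lambda_c<\lambda<1$.

At $\lambda_c$ we have $\kappa<mK<K$. The right side of Eq. (13) consequently tends to $-\infty$ as $\lambda\downarrow\lambda_c$. This is impossible, so $P_\infty(1,1)>0$.

**The case $\Delta=0$.** Put $\mathbf x=(1,1)$ and $\mathbf x'=(1-\epsilon,1)$. By the first case, $P_\infty(\mathbf x')=0$. Convexity gives

$$\mathcal G(\Pi(\mathbf x))\ge\mathcal R(\mathbf x')+\nabla\mathcal G(\Pi(\mathbf x'))\cdot\big[D\Pi(\mathbf x')(\mathbf x-\mathbf x')+O(\epsilon^2)\big].$$

By Eq. (18), the term containing $D\Pi$ is $O(\epsilon)$. Since the zero of $\Delta$ is simple, Eq. (18) also gives $\nabla\mathcal G(\Pi(\mathbf x'))=O(1/\epsilon)$. The right side therefore tends to $\mathcal R(\mathbf x)$ as $\epsilon\to0$. Equation (16) now forces $P_\infty(1,1)=0$. This completes the proof of part (b).

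### E. Fixed connectivity

For $g(x)=x^c$, Eq. (12) gives $s=U\,(m/Y)^{1-1/c}$ and

$$\lambda=t\,\Psi(\lambda),\qquad\Psi(\lambda)=U(\lambda)^{c-1}\Big(\frac{m}{Y(\lambda)}\Big)^{(c-1)(c-2)/c}. \tag{19}$$

By Eq. (3), $\Psi$ has nonnegative coefficients and $\Psi(1)=1$. Hence $\lambda(t)$ generates the total progeny of a branching process with offspring generating function $\Psi$. Equation (11) becomes

$$\sum_{n\ge1}P_nt^n=\lambda\,U'(\lambda)\,U(\lambda)\Big(\frac m{Y(\lambda)}\Big)^{2-2/c}. \tag{20}$$

Both sides are power series in $t$ with nonnegative coefficients, so the identity extends to $t=1$. There $\lambda$ is the smallest nonnegative root of $\lambda=\Psi(\lambda)$, and $P_\infty$ equals $1-m$ minus the right side of Eq. (20).

The condition $\Delta<0$ for a giant cluster is the same as $\Psi'(1)>1$, namely

$$(c-1)(1-m)+\frac{(c-1)(c-2)}{c}\,\frac Fm>1 . \tag{21}$$

The first term is the criterion for independent site percolation at the same density. The second is the exact correction due to correlations, and it is always positive. By Eq. (4), the capacities enter only through their mean and variance, measured in units of the mean surplus.

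As an example, give every node a unit exponential capability and the same demand $\ell\in(0,1)$. Then $U(z)=e^{\ell(z-1)}$, the saturated fraction is $\ell$, and $F=\ell^2$. For every cost, a giant cluster exists exactly when

$$\ell>\ell_c=\frac{c^2-\sqrt{c^4-8c(c-1)}}{4(c-1)} . \tag{22}$$

For $c=3$ this gives $\ell_c=(9-\sqrt{33})/8\approx0.407$, compared with $1/2$ for independent sites. The first cluster probabilities are $P_1=a^2z$, $P_2=4a^2z^2$ and $P_3=17a^2z^3$, where $z=a\,\ell e^{-\ell}$.

In this example $a=e^{-\ell/c}(1-\ell)^{1-1/c}$. Setting $c=2$ formally gives $\sqrt{1-\ell}\,e^{-\ell/2}$, which is the function found by Vysotsky [8] in one dimension.

## VII. Gaussian Capacities

By Theorem 1(b), exact independence of the cost on all networks fails for the Gaussian capacities of Ref. [1]. The preceding arguments still give bounds that are uniform in the cost. Let $h$ be the standard Gaussian density and $H(x)=\int_x^\infty h$. Define $\xi$ by $h(\xi)-\xi H(\xi)=m$.

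**Theorem 4.** Let the capacities be Gaussian with mean $m>0$ and variance 1. The following hold for every cost.

(a) On every sparse random network, the limiting unsaturated fraction satisfies

$$\frac{m\,H(-m)}{h(m)+m\,H(-m)}\le P(\mu=0)\le H(\xi). \tag{23}$$

(b) If all connectivities equal 3 and $m\le0.6$, then with probability tending to 1 some cluster contains a fixed positive fraction of the nodes.

*Proof.* (a) Put $I(x)=\int_x^\infty Q$. By Eq. (5) and Lemma 2,

$$P(\mu=0)=\langle Q(\tau_o)\rangle,\qquad m=\langle I(\tau_o)\rangle .$$

As a function of $I$, the quantity $Q$ vanishes at $I=0$ and has slope $\rho(x)/Q(x)$. This slope increases with $x$, so the function is concave. Jensen's inequality gives the upper bound. Since $\tau_o\ge0$, concavity also gives $Q(\tau_o)\ge I(\tau_o)\,Q(0)/I(0)$, and hence the lower bound.

(b) By monotonicity it suffices to treat $m=0.6$. The function $\ln Q$ is concave. Its tangent at $x=0.4$ gives $Q(x)\le0.759\,e^{-0.675x}$ for $x\ge0$.

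Let $\Lambda'$ have the same distribution as $\Lambda$ on $(-\infty,-0.11]$ and no mass in $(-0.11,0]$. For $x\ge0$, let

$$P(\Lambda'>x)=H(-0.71)\,e^{-0.675x},\qquad H(-0.71)\approx0.7611 .$$

Then $\Lambda'$ dominates $\Lambda$ stochastically, and

$$\langle\Lambda'_-\rangle=h(0.71)-0.6\,H(0.71)\approx0.1667,$$

$$\langle\Lambda'^{\,2}_-\rangle=1.36\,H(0.71)-0.49\,h(0.71)\approx0.1729 .$$

The variable $0.675\,\Lambda'$ obeys Eq. (2). Its mean lies between $0.648$ and $0.649$, and it has $F>0.303$. The left side of Eq. (21) therefore exceeds $1.01$. By Theorem 3, the capacities $\Lambda'$ produce a giant cluster. Lowering them to $\Lambda$ only enlarges it. ∎

The upper bound in Eq. (23) is the high connectivity formula of Ref. [1], derived there for the quadratic cost. It is thus a bound for all the costs and connectivity profiles considered here. The interval in Eq. (23) lies within $[0.495,0.575]$ at $m=0.5$ and within $[0.776,0.816]$ at $m=1$.

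At $m=0.6$, Eq. (23) shows that fewer than 44% of the nodes are saturated, and for $c=3$ they already percolate. The cusp observed near $m=0.45$ therefore does not mark the onset of percolation of the saturated nodes.

## VIII. Conclusion

The weak dependence of saturation on the transportation cost is an exact invariance when surpluses are exponential. A node with exponential surplus survives a demand $x$ with probability proportional to $e^{-x}$. The boundary of a cluster consequently responds only to the total current drawn, and conservation fixes this total whatever the cost. On the random networks considered here, this determines the unsaturated fraction, the cluster-size distribution and the percolation threshold.

The solution does not give the energy or the continuous part of the chemical potential distribution. For Gaussian capacities we have obtained only bounds, and the exact threshold remains unknown. It would also be of interest to treat unbounded connectivities, and to find out whether the converse in Theorem 1(b) persists when all links must carry the same cost.

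## Appendix A: Convergence to the Tree

We prove Lemma 2. Let $r_i^R=r_i[u^{B_R(i)}]$, where $B_R(i)$ is the ball of radius $R$ about $i$. By Eq. (5), this local quantity decreases with $R$ and lies between 0 and $\max(\Lambda_i,0)$.

On the finite network, $r_i\le r_i^R$. Also, $N^{-1}\sum_ir_i=\max(N^{-1}\sum_i\Lambda_i,0)$ tends to $m$ in mean. Local convergence of the graph and the capacities therefore gives $\langle r_o^R\rangle\ge m$ on $\mathbf T$.

If $u^{B_R}$ diverged on $\mathbf T$, then $r_o^R$ would eventually vanish. Since $m>0$, divergence has probability less than 1. It is invariant under a change of root, so it has probability 0. Hence $u$ exists, $r_o^R\downarrow r_o$, and $\langle r_o\rangle\ge m$.

For the opposite inequality, fix a level $L$. A node with $u_o\le L$ receives no current from a neighbor whose price exceeds $L$. Therefore

$$r_o\,\mathbf 1_{u_o\le L}\le\Lambda_o\,\mathbf 1_{u_o\le L}+\sum_{j\sim o}f(u_o-u_j)\,\mathbf 1_{u_o\le L,\;u_j\le L}.$$

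The terms of the last sum are bounded and antisymmetric. Their average vanishes by mass transport. Letting $L\to\infty$ gives $\langle r_o\rangle\le m$. This is a version of the conservation of density in Ref. [5].

It follows that the mean of $N^{-1}\sum_i(r_i^R-r_i)$ tends to 0 when first $N\to\infty$ and then $R\to\infty$. To pass to the saturation indicators, use Eq. (5) once more:

$$P(r_i=0<r_i^R)\le\sup_{x\ge0}\,[Q(x)-Q(x+\epsilon)]+\frac{\langle r_i^R-r_i\rangle}{\epsilon}.$$

The first term is small for small $\epsilon$, since $Q$ is uniformly continuous on $[0,\infty)$. The same estimate holds on $\mathbf T$. The saturation indicator thus agrees with a local function outside a set of nodes of arbitrarily small expected density. This proves the local convergence.

## Appendix B: Idle Links

Let the network be finite and 2-connected, and let $\phi$ be differentiable. A link $(ij)$ is then idle exactly when $u_i=u_j$. Fix all capacities except $\Lambda_i$. We show that at most one value of $\Lambda_i$ with positive total capacity gives $u_i=u_j>0$. For atomless $\rho$, this event then has probability zero.

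Suppose that two values $\Lambda_i'<\Lambda_i$ both have this property, with prices $u'$ and $u$. The difference $w=u'-u$ is nonnegative and satisfies $w_i=w_j$. It is not identically zero, because $r_i=r_i'=0$.

Let $X$ be the set on which $w$ is maximal. Since $w_i=w_j$, it contains a node other than $i$. For any $k\in X\setminus i$ we have $u_k'>0$, and so

$$0\ge r_k'-r_k=\sum_{l\sim k}\big[f(u_k'-u_l')-f(u_k-u_l)\big].$$

Every term is nonnegative, so every term vanishes. As $f$ is strictly increasing, all neighbors of $k$ belong to $X$.

By 2-connectedness, $X$ is the whole network. Then $u'>0$ everywhere and all the resources $r'_k$ vanish. This contradicts the positivity of the total capacity.

## Appendix C: The Giant Cluster

We prove Theorem 3(d). By Lemma 2, the fraction of nodes in clusters of size at least $n$ tends to $P(|C|\ge n)$. It remains to show, when $P_\infty>0$, that one cluster contains almost $P_\infty N$ nodes. We adapt the sprinkling argument of Alon, Benjamini and Stacey [18].

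Fix $0<\delta<P_\infty/5$. Since $\Delta<0$, the function $P_\infty(\lambda,1)$ is continuous at $\lambda=1$. Choose $\lambda<1$ with $P_\infty(\lambda,1)>P_\infty-\delta$, and draw capacities $\Lambda_i'$ from $\rho_\lambda$.

Convexity gives $U(\lambda)\ge\lambda$, so $\rho_\lambda\le\rho$ as measures on the negative half-line. We construct $\Lambda_i$ independently at each node as follows.

- If $\Lambda_i'<0$, put $\Lambda_i=\Lambda_i'$.
- If $\Lambda_i'>0$, put $\Lambda_i=\lambda\Lambda_i'$ with probability $U(\lambda)$. Otherwise draw $\Lambda_i$ from the normalized restriction of $\rho-\rho_\lambda$ to the negative half-line.

Then $\Lambda_i$ has distribution $\rho$ and $\Lambda_i\le\Lambda_i'$. Given $\Lambda'$, the $\Lambda_i$ are independent, and each is negative with probability at least $\epsilon=1-U(\lambda)>0$. Nodes with negative capacity are always saturated, and so are the nodes that were saturated under $\Lambda'$.

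Call a cluster of $\Lambda'$ *large* if it has at least $n$ nodes. There are at most $N/n$ large clusters. With probability tending to 1, they cover at least $(P_\infty-2\delta)N$ nodes.

Divide the large clusters into two groups, each covering at least $\delta N$ nodes. By expansion, any set of nodes separating the groups has size at least $\min(1,\gamma_0)\,\delta N/2$. Menger's theorem gives that many node-disjoint paths between the groups. At least half of these paths have at most twice their average length. We thus have $\gamma N$ disjoint paths of at most $L$ nodes each, where $\gamma>0$ and $L$ depend only on $\delta$ and $\gamma_0$.

Under $\Lambda$, the probability that none of these paths is entirely saturated is at most $(1-\epsilon^L)^{\gamma N}$. There are at most $2^{N/n}$ divisions. For large fixed $n$, with probability tending to 1, the two groups are therefore joined in every division.

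Consequently one cluster of $\Lambda$ contains all but $2\delta N$ of the nodes in large clusters. Its size is at least $(P_\infty-4\delta)N$. Letting $\delta\to0$ completes the proof.
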